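# A SHORT PROOF OF THE CHEN–KHALILI THEOREM ON ORDER SELECTION IN FINITE MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MSCAD method of Chen and Khalili (2008) estimates the order of a finite mixture by penalizing the gaps between fitted atoms. Their main theorem says that an estimate in an $n^{-1/4}$-neighborhood of the truth has the correct order with probability tending to one. We give a short, self-contained proof that uses only part of their regularity conditions. The neighborhood is understood as in their proof, so that every fitted atom is close to a true one. The argument consists of moving each cluster of atoms onto its heaviest member. If the model is also identifiable and the component density has an integrable Lipschitz bound, the neighborhood hypothesis can be removed. An example shows that, under their listed conditions alone, closeness of the mixing distribution functions in $L^1$ would not be enough.

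KEY WORDS: Finite mixture model, Gradient function, Order consistency, SCAD.

## 1. INTRODUCTION

The order of a finite mixture is hard to estimate by likelihood methods because a model with too many components is not regular. A surplus component may carry almost no mass, or it may nearly coincide with another. Consistency proofs for order estimators usually spend most of their effort on these degeneracies.

One line of work concerns information criteria; see Leroux (1992), Keribin (2000), and Nguyen and Nguyen (2025). Another merges the atoms of an over-fitted estimate after it has been computed, as in Guha, Ho, and Nguyen (2021). A third lets a penalty do the merging. Chen and Khalili (2008) combined the modified likelihood of Chen and Kalbfleisch (1996) with the SCAD penalty of Fan and Li (2001), and called the result MSCAD. Manole and Khalili (2021) extended it to multidimensional parameters and other penalties.

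The last two papers contain the proofs closest to ours. The argument outlined by Chen and Khalili uses stochastic boundedness of the over-fitted likelihood ratio to bound the fitted proportions from below. It then compares the estimate with a constrained maximizer of the correct order. Manole and Khalili assume strong identifiability and five derivatives. They first derive a convergence rate, and they draw on the likelihood ratio theory of Dacunha-Castelle and Gassiat (1999) and the Hellinger–Wasserstein inequality of Ho and Nguyen (2016).

In this paper, we prove Theorem 2 of Chen and Khalili without any of these ingredients. We move each cluster of fitted atoms onto its heaviest member. The penalty saved is linear in the distance moved, while the likelihood equations for the proportions show that the likelihood lost is at most quadratic. The only probabilistic step is Markov's inequality for one sum.

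Several ideas are borrowed. The clusters, and the comparison with a competitor of the correct order, come from Chen and Khalili. Weighing the slope of the penalty against the likelihood goes back to Fan and Li, and the gradient function we use is that of Lindsay (1983). The simplification comes from the choice of competitor.

Section 2 sets out the model and the estimator. The results are stated in Section 3 and illustrated in Section 4, and Section 5 concludes. The Appendix contains the regularity conditions and complete proofs.

## 2. MIXTURE MODEL AND THE MSCAD METHOD

Let $f(y;\theta,\sigma)$ be densities with respect to a $\sigma$-finite measure $\nu$, where $\theta$ and $\sigma$ range over compact sets $\Theta\subset\mathbb R$ and $\Omega\subset(0,\infty)$. For a fixed $K$, write
$$G(\theta)=\sum_{j=1}^K\pi_jI(\theta_j\le\theta),\qquad f(y;G,\sigma)=\sum_{j=1}^K\pi_jf(y;\theta_j,\sigma),$$
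with $\theta_1\le\dots\le\theta_K$. The atoms of $G$ are the distinct $\theta_j$ of positive mass. We observe a random sample $Y_1,\dots,Y_n$ from $f_0=f(\cdot\,;G_0,\sigma_0)$. The distribution $G_0$ has $K_0\le K$ atoms $\theta_{0k}$, all interior to $\Theta$, with masses $\pi_{0k}>0$.

Let $l_n(G,\sigma)=\sum_i\log f(Y_i;G,\sigma)$. A maximum penalized likelihood estimator (MPLE) is any maximizer $(\hat G_n,\hat\sigma)$ of
$$\tilde l_n(G,\sigma)=l_n(G,\sigma)+C_K\sum_{j=1}^K\log\pi_j-J_n(G),\qquad J_n(G)=\sum_{j=1}^{K-1}p_n(\theta_{j+1}-\theta_j).$$
Here $C_K>0$, so all $K$ proportions of an MPLE are positive. The function $p_n$ is the SCAD penalty with constant $a>2$ and Chen and Khalili's tuning $\gamma_n=n^{1/4}\log n$. Put $\lambda_n=\gamma_n/\sqrt n=n^{-1/4}\log n$. We use only that $p_n$ is concave and nondecreasing on $[0,\infty)$, with
$$p_n(\eta)=n\lambda_n\eta\quad(\eta\le\lambda_n),\qquad p_n(\eta)=\bar p_n:=\tfrac12(a+1)n\lambda_n^2\quad(\eta\ge a\lambda_n).\tag{1}$$

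As in Chen (1995), let $\|G-G'\|=\int|G(\theta)-G'(\theta)|\,d\theta$. Integration by parts gives $|\int h\,d(G-G')|\le\|G-G'\|$ for every 1-Lipschitz function $h$. Define
$$\rho(G,\sigma)=\|G-G_0\|+|\sigma-\sigma_0|,\qquad m(G)=\sum_j\pi_j\min_k|\theta_j-\theta_{0k}|.$$
Thus $m(G)$ is the mean distance from a fitted atom to the nearest true atom, and $m(G)\le\|G-G_0\|$.

## 3. ASYMPTOTIC PROPERTIES

Our conditions $B_1$–$B_3$ are given in the Appendix, along with Chen and Khalili's $A_1$–$A_4$. Condition $B_1$ is a part of $A_2$ and $A_3$. It is a Lipschitz condition on a fixed neighborhood $N$ of the true atoms.

**Theorem 1.** *Assume $B_1$. There is a constant $\epsilon_0>0$ such that the following holds for every positive sequence $t_n=o(\lambda_n)$. With probability tending to one, every MPLE that has its atoms in $N$ and satisfies $\rho(\hat G_n,\hat\sigma)\le\epsilon_0$ and $m(\hat G_n)\le t_n$ has exactly $K_0$ atoms.*

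Chen and Khalili's Theorem 2 reaches this conclusion under $A_1$–$A_4$ for an MPLE in an $n^{-1/4}$-neighborhood of $(G_0,\sigma_0)$. They do not define the neighborhood formally, but their proof takes it to put every fitted atom within order $n^{-1/4}$ of a true atom. For large $n$, such an MPLE meets all three requirements above, with $t_n$ a multiple of $n^{-1/4}$. Theorem 1 therefore contains their theorem, and it needs no rate for the proportions or for $\hat\sigma$.

One could instead read the neighborhood as the larger set $\{\rho\le n^{-1/4}\}$, which allows distant atoms of small mass. The only requirement left to check is then that the atoms lie in $N$. This is automatic when $N=\Theta$, as in Example 1. It cannot simply be dropped, because Example 2 shows that on this reading the statement is false under $A_1$–$A_4$. An integrable Lipschitz bound on the density, $B_2$, restores the statement and makes any rate unnecessary.

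**Theorem 2.** *Assume $B_1$ and $B_2$.*

*(a) With probability tending to one, every MPLE with $\rho(\hat G_n,\hat\sigma)\le\epsilon_0$ has exactly $K_0$ atoms.*

*(b) If the identifiability condition $B_3$ also holds, then $\hat G_n$ has exactly $K_0$ atoms with probability tending to one. Its atoms, their masses, and $\hat\sigma$ converge in probability to the true values.*

Part (b) also gives the conclusions of Chen and Khalili's Theorem 1, under $B_1$–$B_3$.

## 4. EXAMPLES

**Example 1. (Normal and Poisson Mixtures)** Let $\Theta$ be a compact interval. Take $f$ to be the $N(\theta,\sigma^2)$ density, or the Poisson density with $\Theta\subset(0,\infty)$. For some constant $C$,
$$\frac{|\partial_\theta f(y;\theta,\sigma)|}{f(y;\theta',\sigma)}\le R(y):=Ce^{C|y|}\quad\text{for all }\theta,\theta',\sigma .$$
Hence $B_1$ holds with $N=\Theta$ and $q=R^2$. The first derivatives of $f$ have an integrable envelope, which gives $B_2$. Finite normal and Poisson mixtures are identifiable (Teicher, 1961, 1963), which gives $B_3$.

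MSCAD is therefore consistent for the order in these models with no neighborhood hypothesis. This includes the normal model with unknown common variance, where strong identifiability fails because $\partial_\sigma f=\sigma\,\partial_\theta^2f$.

**Example 2. (A Distant Atom of Small Mass)** There is a family of count distributions satisfying $A_1$–$A_4$ and $B_3$, with $K_0=1$ and $K=2$, for which
$$\limsup_{n\to\infty}P\bigl(\|\hat G_n-G_0\|\le n^{-1/4}\text{ and }\hat G_n\text{ has two atoms}\bigr)\ge e^{-1}.\tag{2}$$
The surplus atom fits a single outlier and stays at distance at least $1/4$ from the true atom, where $A_3$ imposes no restriction. So the convergence of all fitted atoms, asserted in Chen and Khalili's Theorem 1(b), also needs more than $A_1$–$A_4$. The construction is at the end of the Appendix and is not used in proving the theorems.

## 5. CONCLUSIONS

Near the true model, MSCAD selects the correct order because merging a tight cluster saves a linear amount of penalty at a quadratic cost in likelihood. Proving this requires neither a lower bound on the fitted proportions nor the limit theory of over-fitted mixtures. Global conditions are needed only to bring the estimate, with all its atoms, near the truth. We have treated a scalar mixing parameter, a fixed upper bound $K$, and deterministic tuning. The multidimensional procedure of Manole and Khalili and tuning by cross-validation are not covered.

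## APPENDIX: Regularity Conditions and Proofs

Expectations are under $f_0$, and $f'$ and $f^{(j)}$ denote derivatives in $\theta$. All mixing distributions have at most $K$ atoms.

### Regularity Conditions

$B_1$. There are $\delta,\epsilon>0$ and $q\ge0$ with $Eq(Y)<\infty$ such that the following holds. Each $N_k=\Theta\cap[\theta_{0k}-\delta,\theta_{0k}+\delta]$ is an interval; put $N=\bigcup_kN_k$. Whenever $G$ and $G'$ have their atoms in $N$ and $\rho(G,\sigma),\rho(G',\sigma)\le\epsilon$, the ratios below are defined and
$$\left|\frac{f'(Y;\theta,\sigma)}{f(Y;G,\sigma)}-\frac{f'(Y;\theta,\sigma)}{f(Y;G',\sigma)}\right|\le q(Y)\,\|G-G'\|\qquad\text{for all }\theta\in N.$$

$B_2$. There is a function $b$ with $\int b\,d\nu<\infty$ such that, throughout $\Theta\times\Omega$,
$$|f(y;\theta,\sigma)-f(y;\theta',\sigma')|\le b(y)\{|\theta-\theta'|+|\sigma-\sigma'|\}.$$

$B_3$. If $f(\cdot\,;G,\sigma)=f_0$ almost everywhere, then $(G,\sigma)=(G_0,\sigma_0)$.

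For comparison, the conditions listed in Chen and Khalili's Appendix are as follows. We refer to their manuscript of September 2, 2008, and have not consulted its supplement.

- $A_1$: $\log f(Y;\theta,\sigma)$ is integrable, as is the logarithm of one plus a local supremum of $f$.
- $A_2$: $f$ has three jointly continuous derivatives.
- $A_3$: near each $(\theta_{0k},G_0,\sigma_0)$, the ratios $f^{(j)}(Y;\theta,\sigma)/f(Y;G,\sigma)$, $j=1,2,3$, are Lipschitz in $(\theta,G,\sigma)$ with a square-integrable constant $q(Y)$.
- $A_4$: the variables $f'(Y;\theta_{0k},\sigma_0)/f_0(Y)$ have a finite, positive definite matrix of second moments.

Taking $j=1$ in $A_3$ and varying only $G$ gives $B_1$ for small $\delta$ and $\epsilon$. They leave the norm on $G$ unspecified, and the Remark below shows that the choice does not matter for their theorem.

### Proofs

Let $G$ have positive proportions. Group the indices $j$ into clusters according to the true atom nearest to $\theta_j$, breaking ties to the left. In each cluster choose an index with the largest $\pi_j$, and call its atom the *leader*. Write $j^*$ for the chosen index in the cluster of $j$, and set
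$$G^*(\theta)=\sum_j\pi_jI(\theta_{j^*}\le\theta),\qquad d=\sum_j\pi_j|\theta_j-\theta_{j^*}|,\qquad D=\max_j|\theta_j-\theta_{j^*}|.$$
For $j\ne j^*$ in cluster $k$, we have $\pi_j|\theta_j-\theta_{j^*}|\le\pi_j|\theta_j-\theta_{0k}|+\pi_{j^*}|\theta_{j^*}-\theta_{0k}|\le m(G)$. Therefore
$$\|G-G^*\|\le d\le Km(G).\tag{3}$$

As $\|G-G_0\|\to0$, the mass of cluster $k$ tends to $\pi_{0k}$. Its leader eventually has proportion at least $\pi_{0k}/(2K)$, and so lies within $2Km(G)/\pi_{0k}\to0$ of $\theta_{0k}$.

Let $\Delta$ be the smallest gap between true atoms, with $\Delta=\infty$ if $K_0=1$. Fix $\epsilon_0\le\epsilon/(K+1)$ so small that, whenever $\rho(G,\sigma)\le\epsilon_0$, all $K_0$ clusters are nonempty and each leader is within $\min(\delta/2,\Delta/4)$ of its true atom. Each leader is then at least $\Delta/4$ from all atoms of other clusters, and $\rho(G^*,\sigma)\le\epsilon$ by (3). From now on, $n$ is so large that $a\lambda_n<\Delta/4$.

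**Lemma 1 (Penalty saved).** *If $\rho(G,\sigma)\le\epsilon_0$, then $J_n(G^*)=J_n(G_0)=(K_0-1)\bar p_n$ and $J_n(G)-J_n(G^*)\ge p_n(D)$.*

**Proof.** The equalities follow from (1). Since $p_n$ is nonnegative and concave, it is subadditive, so deleting an atom cannot increase $J_n$. Delete everything except the leaders and one atom at distance $D$ from its leader. One remaining gap equals $D$. Each of the other $K_0-1$ gaps joins a leader to an atom of another cluster, and so costs $\bar p_n$. ♠

**Lemma 2 (Likelihood lost).** *Assume $B_1$, and put $Q_n=\sum_iq(Y_i)$. If $(G,\sigma)$ is an MPLE with atoms in $N$ and $\rho(G,\sigma)\le\epsilon_0$, then $l_n(G,\sigma)-l_n(G^*,\sigma)\le Q_nd^2$.*

**Proof.** Let $F_G(\theta)=\sum_if(Y_i;\theta,\sigma)/f(Y_i;G,\sigma)$. Transferring mass between components $j$ and $j^*$ leaves $J_n$ unchanged, so at the maximum
$$F_G(\theta_j)+C_K/\pi_j=F_G(\theta_{j^*})+C_K/\pi_{j^*}.$$
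As $\pi_j\le\pi_{j^*}$, this gives $F_G(\theta_j)\le F_G(\theta_{j^*})$. Put $h=F_{G^*}-F_G$. Using first $\log x\le x-1$ and then this inequality, we get
$$l_n(G,\sigma)-l_n(G^*,\sigma)\le\sum_j\pi_j\{F_{G^*}(\theta_j)-F_{G^*}(\theta_{j^*})\}\le\sum_j\pi_j\{h(\theta_j)-h(\theta_{j^*})\}.$$
By $B_1$ and (3), $|h'|\le Q_nd$ on $N$. The points $\theta_j$ and $\theta_{j^*}$ lie in the same interval $N_k$, so the mean value theorem bounds the last sum by $Q_nd^2$. ♠

**Proof of Theorem 1.** Let $(G,\sigma)$ be an MPLE with atoms in $N$ and $\rho(G,\sigma)\le\epsilon_0$. It has the same $K$ proportions as $G^*$. Hence $\tilde l_n(G,\sigma)\ge\tilde l_n(G^*,\sigma)$ and the two lemmas give
$$p_n(d)\le p_n(D)\le J_n(G)-J_n(G^*)\le l_n(G,\sigma)-l_n(G^*,\sigma)\le Q_nd^2 .$$
By (1),
$$0<d\le\lambda_n\quad\Longrightarrow\quad Q_n\ge n\lambda_n/d.\tag{4}$$
If $m(G)\le t_n$, then $d\le Kt_n\le\lambda_n$ for large $n$. So $d>0$ forces $Q_n\ge n\lambda_n/(Kt_n)$. By Markov's inequality, this event has probability at most $K\,Eq(Y)\,t_n/\lambda_n\to0$. Outside it $d=0$, so $G=G^*$, which has exactly $K_0$ atoms. ♠

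**Remark.** When every fitted atom is within $t_n=o(\lambda_n)$ of a true atom, one can use $A_3$ with only $\theta$ varying, so that the norm on $G$ plays no part. Suppose a cluster of the MPLE has extreme atoms $u<v$, with total masses $w_u,w_v\le1$. For large $n$, gaps inside the cluster are below $\lambda_n$ and gaps between clusters exceed $a\lambda_n$. Differentiating $\tilde l_n$ in $u$ and in $v$ gives $w_uF_G'(u)=-n\lambda_n$ and $w_vF_G'(v)=n\lambda_n$. With $q$ taken from $A_3$,
$$2n\lambda_n\le F_G'(v)-F_G'(u)\le Q_n(v-u)\le2Q_nt_n,$$
and Markov's inequality finishes the proof as before.

For Theorem 2 we need a crude bound on the likelihood ratio. It is a one-step form of the standard bracketing argument (Wong and Shen, 1995). Nguyen and Nguyen (2025) use a bound of this order, under a condition like $B_2$, for information criteria.

**Lemma 3.** *Assume $B_2$ and put $c=(\int b\,d\nu)^{1/2}$. Let $S$ be a nonempty set of pairs $(G,\sigma)$, and let $\beta=\sup_S\int\{f(y;G,\sigma)f_0(y)\}^{1/2}d\nu\le1$. With probability tending to one,*
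$$\sup_S\{l_n(G,\sigma)-l_n(G_0,\sigma_0)\}\le2n\log(\beta+c/n)+(8K+2)\log n .$$

**Proof.** By $B_2$,
$$|f(y;G,\sigma)-f(y;G',\sigma')|\le b(y)\{\|G-G'\|+|\sigma-\sigma'|\}.\tag{5}$$
A pair has $2K$ bounded real coordinates, so $S$ contains an $n^{-2}$-net of $O(n^{4K})$ points for the distance in braces. Every density from $S$ is bounded above by $g=f(\cdot\,;G',\sigma')+b/n^2$ for some $(G',\sigma')$ in the net. For each such $g$, subadditivity of the square root and the Cauchy–Schwarz inequality give
$$E\prod_i\{g(Y_i)/f_0(Y_i)\}^{1/2}=\Bigl\{\int(gf_0)^{1/2}d\nu\Bigr\}^n\le(\beta+c/n)^n .$$
By Markov's inequality and a union bound, with probability $1-O(1/n)$ none of these products exceeds $n^{4K+1}(\beta+c/n)^n$. Take logarithms. ♠

**Proof of Theorem 2.** Represent $G_0$ with $K$ fixed positive proportions by repeating an atom. Comparing an MPLE with this representation and using $\sum_j\log\hat\pi_j\le0$, we obtain, for a constant $c_0$,
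$$l_n(\hat G_n,\hat\sigma)-l_n(G_0,\sigma_0)\ge J_n(\hat G_n)-J_n(G_0)-c_0.\tag{6}$$

Part (a). Apply Lemma 3, with $S$ the whole model, to the left side of (6), and Lemma 1 to the right side. With probability tending to one, every MPLE with $\rho\le\epsilon_0$ has $p_n(D)\le c_1\log n$ for a constant $c_1$. Since $p_n(\lambda_n)=n^{1/2}\log^2n$, it follows from (1) that $d\le D\le c_1n^{-3/4}$ for large $n$.

The leaders are within $\delta/2$ of the true atoms, so all atoms lie in $N$ and (4) applies. Thus $d>0$ forces $Q_n\ge n^{3/2}(\log n)/c_1$, an event whose probability tends to zero.

Part (b). For $t>0$, the set $S=\{\rho\ge t\}$ is compact, and we may assume it is nonempty. The integral defining $\beta$ is continuous in $(G,\sigma)$ by (5), and is less than one on $S$ by $B_3$. So $\beta<1$. By Lemma 3, with probability tending to one the log-likelihood ratio is below $-c_2n$ throughout $S$, for some $c_2>0$.

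The right side of (6) is at least $-K\bar p_n-c_0=-o(n)$. Hence $\rho(\hat G_n,\hat\sigma)\to0$ in probability, and part (a) gives the order. The atoms are then the leaders, and the convergence of the leaders and cluster masses was shown after (3). ♠

**Construction for Example 2.** Let $\Theta=[1/8,3/4]$, with no structure parameter, and let $G_0$ be the point mass at $1/2$. Partition the nonnegative integers into $T_0=\{0,1,2\}$ and finite blocks $T_1,T_2,\dots$. Choose the blocks recursively, together with integers $n_r\ge3^r$, so that
$$\log n_r\ge|T_1|+\dots+|T_{r-1}|,\qquad|T_r|=\lceil\exp(n_r^{2/3})\rceil .$$
For $z\ge3$, choose smooth functions $s_z:\Theta\to[0,1/2]$ that attain $1/2$ and have pairwise disjoint supports in $[1/8,1/4]$. Put $w=1-\sum_r1/n_r\ge1/2$. On $T_0$, let $f(\cdot\,;\theta)$ be $w$ times the Binomial$(2,\theta)$ density. For $r\ge1$ and $z\in T_r$, let
$$f(z;\theta)=\frac1{n_r}\Bigl\{s_z(\theta)+\frac{1-\sum_{x\in T_r}s_x(\theta)}{|T_r|}\Bigr\}.$$

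*The conditions hold.* We have $f_0/16\le f(\cdot\,;\theta)\le1$ and $\sum_rn_r^{-1}\log(n_r|T_r|)<\infty$, which give $A_1$. Smoothness gives $A_2$. For $\theta>1/4$ all derivatives vanish off $T_0$, and on $T_0$ the densities are polynomials bounded away from zero. So $A_3$ holds with constant $q$. The information at $1/2$ is $8w$, which gives $A_4$.

Write $\mu_j=\int(\theta-1/2)^jdG$. The conditional laws on $T_0$ under $G$ and $G_0$ differ by
$$(\mu_2-\mu_1,\,-2\mu_2,\,\mu_2+\mu_1).\tag{7}$$
This vector has $\ell^1$-norm at least $2(|\mu_1|+\mu_2)$, which gives $B_3$.

*The likelihood is bounded above.* Take $n=n_r$. Let $\mathcal E_r$ be the event that exactly one observation, $z$, falls in $T_r$ and none falls in a later block. Since $n_r\sum_{s>r}1/n_s\to0$, we have $P(\mathcal E_r)\to e^{-1}$.

A block holding $M$ observations contributes $M\{\mathrm{KL}(\hat u,u_{G_0})-\mathrm{KL}(\hat u,u_G)\}$ to $l_n(G)-l_n(G_0)$. Here $\hat u$ and $u_G$ are the empirical and model conditional laws on the block, and KL is the Kullback–Leibler divergence. The term $M\,\mathrm{KL}(\hat u,u_{G_0})$ is at most Pearson's statistic, whose mean is less than the size of the block. Over $T_0,\dots,T_{r-1}$ these terms therefore sum to $O_p(\log n)$.

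On $T_0$, Pinsker's inequality and (7) give $(|\mu_1|+\mu_2)^2\le\mathrm{KL}(\hat u,u_G)+\mathrm{KL}(\hat u,u_{G_0})$, and $M\ge n/3$ with probability tending to one. So on $\mathcal E_r$, uniformly in $G$,
$$l_n(G)-l_n(G_0)\le L(G)-\tfrac n3(|\mu_1|+\mu_2)^2+O_p(\log n),$$
where $L(G)=\log\{f(z;G)/f_0(z)\}\le\log|T_r|$. Note that $L(G)=0$ unless $G$ has an atom in $[1/8,1/4]$.

*The MPLE fits the outlier.* Let $G'$ put mass $1-1/n$ at $1/2$ and mass $1/n$ at a point where $s_z=1/2$. Its density ratio to $f_0$ is at least $1-1/n$ everywhere and at least $|T_r|/(2n)$ at $z$. Hence $\tilde l_n(G')-l_n(G_0)\ge\log|T_r|-\bar p_n-O(\log n)$. On $\mathcal E_r$, the MPLE therefore satisfies
$$\tfrac n3(|\mu_1|+\mu_2)^2+\{\log|T_r|-L(\hat G_n)\}\le\bar p_n-J_n(\hat G_n)+O_p(\log n).\tag{8}$$

Both terms on the left are nonnegative, and $\bar p_n=o(n^{2/3})$. Outside an event of vanishing probability, it follows that $L(\hat G_n)>0$, so $\hat\theta_1\le1/4$. It also follows that $\mu_2\to0$, so $\hat\theta_2\to1/2$. Thus $\hat G_n$ has two atoms and $J_n(\hat G_n)=\bar p_n$. Now (8) gives $|\mu_1|+\mu_2=O_p\{(\log n/n)^{1/2}\}$, and
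$$\|\hat G_n-G_0\|\le|\mu_1|+2\hat\pi_1|\hat\theta_1-1/2|\le|\mu_1|+8\mu_2=o_p(n^{-1/4}).$$
This proves (2). ♠
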